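# Blind Search with Hierarchies of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns with a hierarchical abstract machine (HAM) makes its choices at random until it first sees a reward. We ask whether some HAM, built from wall following, backing off or any other finite-state behaviors, shortens this blind search in the worst grid maze. None does by more than a constant factor. For each bound on the number of machine states we construct one family of planar mazes in which every such machine needs $\Omega(n^2)$ expected steps, where $n$ is the number of cells. Random primitive actions attain this order. The result holds with or without slippery actions, and it extends Budach's theorem on deterministic automata to a tight bound for stochastic ones. We also show that machines of bounded size cannot search in nearly linear time even when their probabilities are tuned to $n$.

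## 1 Introduction

When rewards are sparse, learning cannot begin until the agent has stumbled on one. A random walk may need on the order of $n^2$ steps to do so in a maze of $n$ cells, since it keeps undoing its own progress. Simple behaviors often remove this waste. An agent that holds its direction crosses a hallway in linear time, and one that keeps a hand on the wall searches any maze without cycles in linear time.

Parr and Russell [17] introduced HAMs as a language for giving such behaviors to a learner. They observe that a HAM can shorten the "blind search" phase, and they report a large speedup for machines that use sonar to follow hallways and get around obstacles. They attribute the speedup to the knowledge in the HAM. Yet following a wall requires no knowledge of any particular maze. This raises a question: *is there a single HAM that makes blind search subquadratic in all mazes?*

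Budach [6] proved that no deterministic finite automaton searches every maze. This does not settle the question, because a HAM is stochastic, and a stochastic machine can escape from every trap. It might run at full speed most of the time and use a little randomness to get unstuck. We know of no earlier superlinear lower bound for general stochastic finite machines in grid mazes.

After describing the model, we establish the following results. **1)** There are hallways of nearly arbitrary shape in which exactly the same things can happen to a machine, although with different probabilities. **2)** From these one can build mazes in which a machine with $m$ states finds the goal within $t$ steps with probability $O(t/n^2)$. The mazes depend only on $m$ and the sonar range, and the resulting quadratic bound is tight. **3)** If the machine's probabilities may depend on $n$, it still needs $n^{1+\eta}$ expected steps in some maze, where $\eta>0$ depends only on $m$ and the sonar range. We close with related work and open questions.

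## 2 Mazes and blind search

A *maze* is a finite set of free cells in $\mathbb Z^2$, connected under side adjacency, with a start and a goal. The four primitive actions attempt to move in the compass directions. They may slip sideways with a fixed probability, as in [17]. The only reward is given at the goal.

Our sensors are modeled on the two sonars of [17]. The *shape* of a cell is the set of directions in which it has a free neighbor. The *reading* at a cell has two parts:

- the pattern of free cells within sup-distance $\rho$, for a fixed $\rho\ge1$;
- for each open direction, the shape of the first cell in that direction that is not part of a straight hallway of width one.

Readings are oriented, so the agent has a compass. The goal is not visible to the sonar.

A *walker* has $m$ states. At each *step* it draws its next state and its motion, either to a free neighbor or none, from a distribution determined by its current state and reading. Its *support* is the set of transitions that have positive probability. For fixed $m$ and $\rho$ there are finitely many supports.

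A HAM with these sensors is a walker during blind search. Its call graph is acyclic, so it has finitely many states even when the stack is included. HAMQ-learning with a zero initial table keeps all Q-values at zero until the first reward, and Boltzmann exploration then chooses uniformly at any temperature. Choices, calls, returns and slips can therefore be folded into one distribution per state and reading.

The walker that takes uniformly random primitive actions reaches the goal within $4n^2$ expected steps, by the commute-time identity [7]. This is the benchmark. From now on $m$ and $\rho$ are fixed, and "constant" means depending only on them.

## 3 Hallways that behave alike

Our mazes consist of hallways of width one that meet at T-junctions. A *black* junction opens north, south and east. A *white* junction opens north, south and west. Each hallway has a reference direction, although the agent may travel either way.

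Label each interior cell of a hallway with its reading and the directions of its predecessor and successor. The *behavior* of a string of labels records, for every support, which combinations of entry end, entry state, exit end and exit state are possible. The behavior of a concatenation is determined by the behaviors of its parts, so behaviors form a finite semigroup [18]. Fix $k\ge3$ such that
$$x^{2k}=x^k\qquad\text{for every behavior }x .$$
Then $x^{j+k}=x^j$ whenever $j\ge k$. All our hallways will run along edges of the lattice $\lambda\mathbb Z^2$, where $\lambda=k(2\rho+2)$.

The *turning* of a directed arc is the total signed rotation of its tangent, measured in full counterclockwise turns. We use three kinds of hallway.

| Kind | From | To | Heading at both ends | Turning modulo $k$ |
|---|---|---|---|---|
| $a$ | black | black | north | 1 |
| $b$ | white | white | south | 1 |
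| $c$ | black | white | east | 0 |

The corners of a hallway spell a word in $\mathsf L$ and $\mathsf R$. We call the hallway *standard* if this word is
$$\mathsf L^{x_1}\mathsf R^{y_1}\cdots\mathsf L^{x_j}\mathsf R^{y_j},$$
where $j\ge2k$ is a multiple of $k$, every exponent is at least $8k$, and every exponent except possibly $x_1$ is a multiple of $4k$.

**Lemma 1** All standard hallways of the same kind have the same behavior. All junctions of the same color whose hallways are standard have the same reading.

**Proof** The length of a straight segment affects the label string only through the length of a run of identical labels. This run has length at least $k$ and a fixed residue modulo $k$. In computing a behavior we may thus pretend that every segment has length $\lambda$.

The labels along a segment and at its corners then depend only on its direction and the neighboring turns. Suppose the corner word contains $u^{2k}$, where $u$ has integer turning. The middle $2k-2\ge k$ copies of $u$ produce identical label strings, so replacing $u^{2k}$ by $u^{3k}$ preserves the behavior.

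Use this rule in reverse with $u=\mathsf L^4$, with $u=\mathsf R^4$, and finally with $u=\mathsf L^{8k}\mathsf R^{8k}$. Every standard word reduces to $\mathsf L^{r}(\mathsf L^{8k}\mathsf R^{8k})^{2k}$, where $r=4$ for kinds $a,b$ and $r=0$ for kind $c$. The claim about junctions holds because every standard word begins with $\mathsf L$ and ends with $\mathsf R$. $\square$

Standard hallways can follow any route that has the right turning.

**Lemma 2** Consider a finite plane graph whose vertices are rational points and whose edges are smooth arcs, meeting at each vertex in distinct axis directions. It can be redrawn arbitrarily nearby with horizontal and vertical segments and rational corners, so that every edge keeps its end directions and its turning and has a standard word.

**Proof** Replace each arc by a sufficiently fine staircase with at least one corner. The direction of the staircase can be kept less than half a turn from the tangent of the arc, so the turning is preserved.

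We can insert $\mathsf{LR}$ or $\mathsf{RL}$ anywhere in the word. To do so, put a tiny jog in the corresponding segment and absorb the sideways shift in an adjacent perpendicular segment.

Insert $\mathsf{LR}$ at the beginning and at the end. Append further copies until the number of runs of $\mathsf L$ is a multiple of $k$ and at least $2k$. Now plot the running count of left turns minus right turns. Inserting $\mathsf{LR}$ at a peak raises that peak by one, and inserting $\mathsf{RL}$ at an interior valley lowers that valley by one. Do this until all peaks and interior valleys are congruent to the final count modulo $4k$, and all peaks exceed all valleys and both endpoints by at least $8k$. The word is then standard. $\square$

Scaling such a drawing onto $\lambda\mathbb Z^2$ makes it a maze. We can therefore work with smooth drawings, keeping track only of turning modulo $k$.

## 4 Layouts and their covers

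A *network* is a finite connected graph of black and white junctions in which every opening is occupied by an edge of the appropriate kind. Thus a black junction has an incoming and an outgoing $a$-edge and an outgoing $c$-edge. A white junction has an incoming and an outgoing $b$-edge and an incoming $c$-edge.

A *layout* is a network drawn in the plane, without crossings, by smooth arcs that obey the table. A *leaf* is a white junction whose $b$-edge is a loop enclosing a single bounded face. The smallest layout is a dumbbell, with a black junction and its loop on the west, a straight $c$-edge, and a leaf on the east.

A network $Y'$ *covers* $Y$ if it is equipped with a map to $Y$ that preserves colors, kinds and incidence. Walks in $Y$ then lift uniquely from any starting point above their own.

Fix a support. A *configuration* $(v,q)$ consists of a junction and a state. A *hop* is the part of a trajectory between consecutive times at which the walker is at a junction. It either traverses one edge or comes back without doing so. When hallways are standard, Lemma 1 shows that the possible hops from $(v,q)$, described by the opening traversed, if any, and the new state, depend only on $q$ and the color of $v$. Possible hops are therefore defined in every network, and paths of hops project and lift through covers.

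A *class* is a strongly connected set of configurations that no possible hop leaves. A configuration is *recurrent* if it lies in a class and *transient* otherwise. A class *visits* $v$ if it contains some $(v,q)$.

**Lemma 3** If $Y'$ covers $Y$, a configuration of $Y'$ is recurrent exactly when its image is. Every class of $Y'$ maps onto a class of $Y$.

**Proof** By lifting and projecting paths, the image of a class is closed and strongly connected. Conversely, suppose the image of $z$ is recurrent, and take any path from $z$ to $y$. Extend its projection to a closed path. Lifting this closed path permutes the finitely many configurations above its starting point. Some power of it therefore lifts to a closed path from $z$ through $y$. Hence $z$ is recurrent. $\square$

We need covers that are again layouts. A *twist* rotates a round disc and lets the rotation die out across a thin collar containing no junction. A twist by $\tau$ turns adds $\tau$ to the turning of an edge that ends in the disc, and subtracts $\tau$ from that of an edge that starts there.

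**Lemma 4** Let $F$ be a bounded face of a layout $Y$, and let $d\in\{1+k,\,1-k\}$. There is a layout $Y[F,d]$ covering $Y$ with the following properties.

1. The face $F$ and the outer face each lift to a single face. The new outer face lies above the old one if $d>0$, and above $F$ if $d<0$. Every other face lifts to $|d|$ bounded copies.
2. A connected subgraph has a connected preimage if it contains a cycle enclosing $F$. Otherwise it lifts to $|d|$ disjoint copies.

**Proof** Put the origin of the complex plane in $F$ and take the preimage of the drawing under $z\mapsto z^d$. This map is branched only at $0$ and $\infty$, and a closed walk shifts its $|d|$ sheets cyclically according to its winding number about $0$. Both properties follow, as does connectedness.

At a point $z$ of a lifted edge, the original tangent angle exceeds the lifted one by $\arg d+(d-1)\arg z$. Choose a value of $\arg z$ at each lifted junction, and twist a small disc around that junction through this angle. All junctions now have their original compass orientation. The turning of each edge differs from the original by an integer multiple of $d-1=\pm k$, so the table is obeyed. $\square$

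In particular, a leaf whose face is not $F$ lifts to leaves.

A class may split into several classes in a cover. A machine could use these pieces to remember which way it is traveling. The next lemma exhausts this possibility for the classes that matter.

**Lemma 5** There is a layout $Y$ with a leaf $s$ and another junction $g$ such that:

1. the $c$-edge at $s$ borders the outer face;
2. for every support, every class $O$ of $Y$ visiting both $s$ and $g$, and every layout $Y'$ that covers $Y$ and has a leaf above $s$, exactly one class of $Y'$ lies above $O$.

**Proof** Consider all triples $(Y,s,g)$ consisting of a layout, a leaf and another junction. For each support, let $\nu$ count the states $q$ for which $(g,q)$ lies in a class visiting $s$. Let $\kappa$ count the classes visiting $s$. Both numbers lie between $0$ and $m$. Choose a triple that minimizes the sum of $\nu-\kappa$ over all supports.

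Let $(Y',s',g')$ be any triple lying above it. By Lemma 3, every state counted by $\nu'$ is counted by $\nu$. The classes visiting $s'$ also map onto those visiting $s$, so $\kappa'\ge\kappa$. Minimality forces $\nu'=\nu$ and $\kappa'=\kappa$ for each support.

Now fix a leaf $s'$ above $s$, and let $O'$ be any class above $O$. It contains some $(g',q)$ with $g'$ above $g$. The state $q$ is counted by $\nu$, and hence by $\nu'$ for the triple $(Y',s',g')$. So $O'$ visits $s'$. Since $\kappa'=\kappa$, only one class above $O$ visits $s'$. This proves (2).

If (1) fails, let $E$ be the face bordering the $c$-edge at $s$, and lift the triple to $Y[E,1-k]$. The lifted triple is also a minimizer, and it satisfies (1). $\square$

Fix this triple. The $c$-edge at $s$ is a cut edge. We next find a cover in which it is not.

**Lemma 6** There is a layout $Y'$ covering $Y$ that has a leaf above $s$ and an edge $e$ above the $c$-edge at $s$, such that $e$ lies on a cycle and borders the outer face.

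**Proof** By Euler's formula, $Y$ has a bounded face $F$ other than the face of $s$. In $Y_1=Y[F,1-k]$ there are $k-1\ge2$ leaves above $s$, and their $c$-edges lie in a bounded face.

Let $G$ be the face of one of these leaves, and put $Y_2=Y_1[G,1+k]$. Deleting that leaf's $c$-edge from $Y_1$ leaves two components, and each contains a cycle enclosing $G$. Each thus has a connected preimage. The two preimages are joined by $k+1$ lifts of the deleted edge, so each lift lies on a cycle. The other leaves above $s$ lift to leaves.

Choose one of these lifted edges. It borders two distinct faces, so it borders a bounded face $F'$, which is not the face of a leaf. Take $Y'=Y_2[F',1-k]$ and let $e$ be a lift of the chosen edge. It borders the outer face, and in a finite cover a lift of an edge on a cycle again lies on a cycle. $\square$

## 5 Building and searching the maze

**Blocks and tiles.** The *block* is $Y'$ with $e$ removed. It is connected and has two free openings on its outer face: an entrance at a white junction above $s$, and an exit at a black junction. Draw disjoint leads from the left side of a surrounding rectangle to the entrance, and from the exit to the right side. Both leads head east at both ends. Let their turnings be $\alpha$ and $\beta$.

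The *tile* consists of $k$ blocks joined in a row, with the $i$th twisted by $-\alpha-(i-1)(\alpha+\beta)$ turns. Its first lead and its internal joining edges have turning $0$. Its last lead has turning $k(\alpha+\beta)\equiv0$.

Joining the two leads of a tile to each other, abstractly, gives a network $Z$ that covers $Y'$. We do not need $Z$ to be a layout. Shifting all blocks by one place is an automorphism of $Z$ and preserves possible hops. It need not preserve their probabilities.

**The frame.** The *cap* is $Y$ with $s$ and its edges removed. It contains $g$, and it has one free opening, which is on its outer face. Place a cap, $k$ blocks and a leaf in a row, and join them by $k+1$ edges of kind $c$. Twist the pieces in order so that each joining edge has turning $0$. This is a layout covering $Y$.

Apply Lemma 4 to the face of the final leaf, with $d=1+k$. The result, which we call the *frame*, is a cycle with $k+1$ disjoint arms, each ending in a cap. Select two arms. The start is the copy of $g$ in the first cap, and the goal is the copy of $g$ in the second.

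**The maze.** Into each joining edge of the two selected arms we insert a *stretch* of $N\ge2$ identical tiles, as in Figure 1.

```
cap (start) ==S0== block ==S1== block ... block ==Sk== o
                                                       | cycle
cap (goal)  ==S0== block ==S1== block ... block ==Sk== o
```

*Figure 1: The two selected arms. Each $S_j$ is a stretch of $N$ tiles. The agent must travel the first arm from left to right and the second from right to left.*

To carry out the insertion, mark a point at the beginning of each such joining edge, where we may take the edge to be straight. Apply Lemma 2 to the frame with the marks as extra vertices. Apply it also to the tile, with its two terminals at equal heights.

Slide each mark along its segment so that the vertical line through it contains no corner, junction or other mark. Shrink the tile until its height is less than the clearance around every mark. Cut the frame along each of these lines and pull it apart by $N$ tile widths. Fill the gap in the marked hallway with $N$ translates of the tile, and fill all other gaps with horizontal segments. Finally scale onto $\lambda\mathbb Z^2$, by a factor independent of $N$.

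The concatenation of two standard words of turning $0$ modulo $k$ is standard. We thus obtain a maze of $O(N)$ cells whose hallways are all standard and whose network covers $Y$.

**Drift.** Call the first and last junctions of a stretch its *ends*, and its other junctions *interior*. The tiles are exact translates, so hops from interior junctions follow one Markov chain on the configurations of $Z$. This chain is the same for every stretch and every $N$. If the walker might never reach another junction, we assign that probability to a hop that changes nothing. This only extends trajectories and does not alter the classes.

Each hop changes the tile number by $-1$, $0$ or $1$. The *drift* of a class of $Z$ is the stationary mean of this change.

An *attempt* begins when the walker arrives at an interior junction from an end, and lasts until it next reaches an end. It is a *crossing* if that is the opposite end. A crossing is *lucky* if, viewed in $Z$, one of the following holds:

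- all its configurations are transient;
- it lies in a class whose drift in the direction of the crossing is at most zero.

**Lemma 7** Every path of possible hops from the left end of $S_0$ in the first arm to the goal contains a lucky crossing.

**Proof** Consider the first crossing of $S_0$. If all its configurations are transient, we are done. Otherwise, by Lemma 3, the image of the path in $Y$ has entered a class $O$, where it remains. The path later visits a block entrance and the goal, so $O$ visits both $s$ and $g$.

By Lemmas 5 and 6, exactly one class $O'$ of $Y'$ lies above $O$. Every class of $Z$ above $O'$ contains one of the $k$ lifts of a fixed configuration of $O'$. Shifts permute these lifts transitively. Hence the classes of $Z$ above $O'$ are all shifts of one another.

The rest of the path contains a piece that runs from the left end of $S_1$ to the right end of $S_k$ in the first arm without leaving that part of the arm. Number the blocks in that part consecutively from zero, including those inside tiles. Reducing the numbers modulo $k$ maps the piece to a path of possible hops in $Z$. This path lies in a single class $C$ above $O'$.

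Stretch $S_j$ begins at block number
$$(j-1)(kN+1)\equiv j-1\pmod k .$$
Relative to its own tiles, $S_j$ is therefore crossed in the class obtained by shifting $C$ back by $j-1$ places. As $j$ runs from $1$ to $k$, every class of $Z$ above $O'$ is used in a crossing from left to right.

The same argument in the second arm shows that every such class is also used in a crossing from right to left. Take any one of them. Its drift cannot be positive in both directions, so one of its two crossings is lucky. $\square$

**Lemma 8** There is a constant $K_0\ge1$ with the following property. Suppose all positive transition probabilities of a walker are at least $p$, where $0<p\le1/2$. In any maze containing disjoint stretches, and from any initial cell and state, the expected number of lucky crossings made within $t$ steps is at most $p^{-K_0}t/N^2$.

**Proof** In the chain on $Z$, let $B$ bound the expected number of hops needed to become recurrent, and also the expected number needed to reach any configuration of a class from any other. The chain has constantly many configurations. Each possible hop can be realized in constantly many steps, since the tile is fixed. Hence we may take $B\le p^{-O(1)}$.

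Observe the walker only at junctions of stretches. Within $t$ steps there are at most $t$ transitions between observations, and so at most $t$ attempts.

*Transient crossings.* Let $T$ be the number of hops until the chain is recurrent. Since $T^2\le2\sum_{i=0}^{T-1}(T-i)$, the Markov property gives $\mathbb E\,T^2\le2B^2$. A crossing takes at least $N-1$ hops. Each attempt is therefore an entirely transient crossing with conditional probability at most $2B^2/(N-1)^2$.

*Crossings without favorable drift.* Take a class and a direction in which its drift $\delta$ is at most zero. Let $\Delta$ be the change of tile number in that direction during a hop. Let $h(z)$ be the expected sum of $\Delta-\delta$ from configuration $z$ until the chain reaches a fixed configuration of the class. Then $|h|\le2B$ and
$$\mathbb E[\Delta+h(z')\mid z]=h(z)+\delta ,$$
where $z'$ is the next configuration.

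During an attempt that begins in this class and direction, put
$$u=(\text{distance in tiles from the entry tile})+h(z)+2B .$$
This quantity is nonnegative and starts at no more than $4B$. It changes by at most $4B+1$ per hop, and its expected change is at most zero. Consequently $u^2$ grows in expectation by at most $(4B+1)^2$ per hop. If the attempt becomes a crossing, it finishes with $u\ge N-1$.

Define a potential that equals $u^2$ during all such attempts and zero at other times, resetting it whenever an attempt ends. Apart from resets, its expected increase is at most $(4B+1)^2$ per observed transition. It starts at zero and is never negative, while each of these crossings removes at least $(N-1)^2$. Their expected number is thus at most $(4B+1)^2t/(N-1)^2$.

Adding the two bounds proves the lemma. $\square$

**Theorem 1** For every $m$ and $\rho$ there are a constant $K$ and, for all sufficiently large $n$, a maze with at most $n$ cells having the following property. For every $m$-state walker whose positive transition probabilities are at least $p\in(0,1/2]$, every initial state and every $t$,
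$$\Pr[\text{the goal is reached within }t\text{ steps}]\;\le\;p^{-K}\,\frac{t}{n^2}.$$
In particular, blind search with any fixed HAM using these sensors takes $\Omega(n^2)$ expected steps in the worst maze.

**Proof** Take $N=\Theta(n)$ as large as the budget of cells allows. By Lemma 7, reaching the goal requires a lucky crossing. Apply Lemma 8 and Markov's inequality, and absorb constants into $p^{-K}$. Setting $t=\lfloor p^Kn^2/2\rfloor$ gives the bound on the expectation. $\square$

The slow search is typical, since the chance of success in $o(n^2)$ steps tends to zero. The bound is also linear in $t$. Dividing a budget of steps among independent agents, or among episodes of prescribed lengths, therefore leaves it unchanged.

A deterministic walker that reaches the goal does so within $mn$ steps. For large $n$, Theorem 1 makes this impossible. We recover Budach's theorem for finite mazes, with one maze that defeats all deterministic $m$-state machines.

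## 6 Machines that know the size of the maze

The constant in Theorem 1 depends on the smallest probability in the machine. A designer who knows $n$ can make that probability depend on $n$, for instance by leaving a wall with probability $1/\sqrt n$ at each step. A bounded number of states cannot provide enough time scales to make such a search nearly linear.

**Theorem 2** For every $m$ and $\rho$ there is $\eta>0$ such that the following holds for all sufficiently large $n$. Every $m$-state walker, whatever its probabilities, needs at least $n^{1+\eta}$ expected steps in some maze with at most $n$ cells.

**Proof** Let $J$ be a constant bounding the number of transition probabilities. Put $\gamma=(9K_0)^{-J-1}$ and $p_i=n^{-\gamma(9K_0)^i}$. For some $i\in\{0,\dots,J\}$, no transition probability lies in $[p_{i+1},p_i)$. Set $p=p_i$ and $N=\lceil p^{-2K_0}\rceil$, so that
$$n^{2K_0\gamma}\le N\le 2n^{2/9}.$$

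Form a *truncated* walker by moving the mass of every transition of probability below $p$ to the most likely transition for the same state and reading. Its positive probabilities are at least $p$. The mass moved per step is at most $Jp^{9K_0}\le N^{-4}$ for large $n$. Over a window of $N^2$ steps, the two walkers can thus be coupled to agree except with probability at most $N^{-2}$.

Use the maze of Section 5 with this $N$. Before inserting the stretches, add a hallway from the interior of a segment of the first cap, through the outer face, to the left of the whole drawing. Stack $r=\Theta(n/N)$ copies of the result and connect the added hallways by a vertical hallway, using at most $n$ cells in all. Put the start on the vertical hallway. The $r$ former goals are now *candidates*, and we let the walker run with no goal present.

The first visit to a candidate completes a *passage*, which begins at the last preceding visit to the first cap of that copy. Different passages are disjoint in time. Divide time into windows of $N^2$ steps. At most one passage straddles each window boundary.

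For the truncated walker every passage contains a lucky crossing, by Lemma 7. By Lemma 8 and the coupling, the expected number of passages of the original walker inside a window is at most
$$p^{-K_0}+N^{-2}\cdot N^2\le\sqrt N+1 .$$
So in $j$ windows it visits at most $3j\sqrt N$ candidates in expectation.

Take $j=\lfloor r/(6\sqrt N)\rfloor$. Some candidate is still unvisited after $j$ windows with probability at least $1/2$. Make it the goal. The expected search time is at least
$$jN^2/2=\Omega(n\sqrt N)=\Omega(n^{1+K_0\gamma}),$$
so any positive $\eta<K_0\gamma$ will do. $\square$

## 7 Related work

The closest earlier result is Budach's theorem [6]; see Hemmerling [14] for later proofs and refinements. The idea that long straight segments and extra spirals can hide geometry from a finite automaton comes from that literature. Section 3 is a version of it for supports, using Shepherdson's treatment of two-way automata [18]. A deterministic trap confines the machine forever, which is impossible for stochastic machines. Sections 4 and 5 replace confinement by a forced crossing without favorable drift.

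Covers are a standard means of making graphs indistinguishable, going back to Angluin [2]. Borodin, Ruzzo and Tompa [4] use two-sheeted constructions to bound the length of universal traversal sequences. Their graphs need not be planar or respect a compass. Lemma 4 supplies covers that meet both requirements.

Aleliunas et al. [1] proved polynomial bounds for random-walk search. Chen et al. [8] proved a quadratic lower bound for randomized routing in convex subdivisions by algorithms with no memory. Stochastic finite automata searching the empty grid were studied by Cohen et al. [9] and Lenzen et al. [16]. Analyzing recurrent classes through their drifts is familiar from that setting, and [16] also treats the smallest probability as a resource.

Extra state does help in particular environments. Diaconis, Holmes and Neal [11] remove diffusive behavior on a path by remembering a direction. Dabney, Ostrovski and Barreto [10] improve exploration by repeating actions, and Jinnai et al. [15] derive exploratory options from the transition graph. Guinard and Korman [13] determine the best search time on a cycle with $j$ tuned step lengths, which is $n^{1+1/(2j-1)}$ up to logarithmic factors. Their lower bound is for that specific family of walks. Theorem 2 gives a weaker exponent but covers all machines of bounded size.

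Stronger machines escape Budach's theorem. Blum and Kozen [3] search all mazes deterministically with a counter or two pebbles. Bose and Morin [5] traverse planar subdivisions in $O(n\log n)$ time with a constant number of pointers. Disser, Hackfeld and Klimm [12] determine how many pebbles a small-memory agent needs in general graphs.

## 8 Conclusions and future work

Over all planar grid mazes, no fixed sonar-driven HAM improves the order of blind search beyond that of random primitive actions. An asymptotic gain must come from a restriction on the mazes, from information such as their size, or from resources outside this model. Visit counts and optimistic Q-values are such resources, since they use the learner's table as a map. Our bounds do not apply to them.

The constants in our construction are very large, so the theorems say nothing about mazes with a few thousand cells. It would be useful to know how small the tile can be as a function of $m$. We have also not determined the best exponent for machines tuned to $n$, or whether $\eta$ in Theorem 2 can be made independent of $m$.

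Finally, our argument depends on the rule that a HAM has no circular calls. With recursion the stack can count turns, and Lemma 1 fails. How fast a single recursive HAM can search every maze is a question we leave open.
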